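# Distributed Online Convex Optimization with Compressed Communication over Time-Varying Networks: Optimal Algorithm and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study distributed online convex optimization in which $n$ learners communicate through an $\omega$-contractive compressor. The known regret bounds are $O(n\sqrt{LT})$ for convex losses and $O(nL\ln T)$ for strongly convex losses. Yang et al. obtained $L=O(\omega^{-1}\rho^{-2}\ln n)$, where $\rho$ is the spectral gap, and this was recently reduced to $O(\omega^{-1}\rho^{-1/2}\ln n\ln\rho^{-1})$. Both results need one *fixed undirected* network. We remove this requirement: the network may be directed, unknown to the learners, and chosen adaptively by an adversary in every round. With $\tau=\rho^{-1}\ln(1+n\rho)$, our algorithm attains $L=O(\omega^{-1}(\tau+\ln\omega^{-1}))$ for every compressor, and it only compresses unit vectors. If inputs of any norm are allowed, it attains $L=O(\tau/\omega)$. We prove matching lower bounds for $\rho\le1/64$, which determines the minimax regret up to absolute constants. For deterministic compressors and Rand-$k$ in dimension $d\ge\omega^{-2}$, the two costs *add*, giving $L=O(\tau+\omega^{-1})$. On fixed networks, the same method also sharpens the best published bounds.

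## 1 Introduction

Distributed online convex optimization (D-OCO) is a repeated game between $n\ge2$ networked learners and an adversary (Yan et al., 2013; Hosseini et al., 2013). In round $t$, learner $i$ plays a point $\mathbf x_i(t)$ of a convex set $\mathcal X\subseteq\mathbb R^d$ and then sees its own loss $f_{t,i}$. It is judged on the losses of all learners, through the regret

$$R(T,i)=\sum_{t=1}^T\sum_{j=1}^n f_{t,j}(\mathbf x_i(t))-\min_{\mathbf x\in\mathcal X}\sum_{t=1}^T\sum_{j=1}^n f_{t,j}(\mathbf x).$$

When messages are compressed, the existing guarantees have the form $O(n\sqrt{LT})$ for convex losses and $O(nL\ln T)$ for strongly convex losses. The main theorems of Yang et al. (2026a) give $L=O(\omega^{-1}\rho^{-2}\ln n)$. Yang et al. (2026b) improve this to $O(\omega^{-1}\rho^{-1/2}\ln n\ln\rho^{-1})$.

In these methods, each learner stores replicas of its neighbors' states and receives compressed corrections to them. A learner that misses a correction holds a wrong replica from then on, so the links must never change. We ask *what regret is achievable when the network changes over time*.

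**Table 1.** The factor $L$ in the regret bounds $n\sqrt{LT}$ and $nL\ln T$, up to absolute constants. Here $\tau=\rho^{-1}\ln(1+n\rho)$. The diameter $\Delta$ of a fixed network is $O(\rho^{-1/2}\ln n)$ in the setting of the first two rows.

| Source | Network | Compressor | $L$ |
|---|---|---|---|
| Yang et al. (2026a); Zhou et al. (2026) | fixed, undirected | any | $\omega^{-1}\rho^{-2}\ln n$ |
| Yang et al. (2026b) | fixed, undirected | any | $\omega^{-1}\rho^{-1/2}\ln n\ln\rho^{-1}$ |
| Theorems 1 and 2 | time-varying, directed | any | $\omega^{-1}(\tau+\ln\omega^{-1})$ |
| Theorems 1 and 2 | time-varying, directed | deterministic or Rand-$k$, $d\ge\omega^{-2}$ | $\tau+\omega^{-1}$ |
| Theorem 5 | fixed, directed | any | $\omega^{-1}\Delta$ |
| Theorem 6 | time-varying, directed | any, with inputs of any norm | $\omega^{-1}\tau$ |
| Lower bounds (Theorems 3 and 4) | time-varying, undirected | worst case | $\omega^{-1}\tau$ |

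**Results.** We propose Sampled Broadcast Follow-the-Regularized-Leader (SB-FTRL), whose guarantees are listed in Table 1. They hold when both the losses and the graphs are chosen adaptively. They also extend, with a tight extra factor $B$ in $L$, to networks that are connected only over windows of $B$ rounds. The lower bounds show that the dependence $L\propto\rho^{-1/2}$ is impossible on changing networks, and that the factor $\ln(1+n\rho)$ is necessary.

We use two abilities that the earlier algorithms do not use. A learner may stay silent after seeing its compressor's output, and the learners share random bits. Theorem 6 needs only the first.

**Techniques.** We replace averaging by broadcasting. A random rotation turns any contractive compressor into a link that either delivers a short packet exactly or delivers nothing. Network coding spreads these packets over the changing graph. The resulting broadcast fails with constant probability, and repeating it until failures are negligible would multiply $L$ by $\ln T$. We avoid this factor with two schemes. The first gives one learner an unbiased estimate of the cumulative gradient despite lost messages. The second lets every learner track this estimate, without acknowledgments, to within an error independent of $T$.

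**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\Pi_{\mathcal X}$ for the projection onto $\mathcal X$, and $\mathbf e_1$ for the first basis vector. The symbols $O$ and $\Theta$ hide only absolute constants.

## 2 Related Work

### 2.1 Distributed Online Convex Optimization

With exact communication on a fixed network, Wan et al. (2024) obtain $L=O(\rho^{-1/2}\ln n)$ and nearly matching lower bounds. Tu et al. (2022) give the first bounds with contractive compressors. These were improved by Yang et al. (2026a), Zhou et al. (2026) and Yang et al. (2026b). From this line of work we take the blocked FTRL update, the reduction from communication delay to regret, and the use of randomized gossip as a hard compressor.

On time-varying networks, Zhang et al. (2023) study dynamic regret with quantized messages. Zhang et al. (2025) treat a constrained nonconvex problem and point out that the fixed-network strategy no longer applies. To our knowledge, optimal regret for general contractive compressors was not known on such networks.

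In offline optimization, Kovalev et al. (2021) show that changing graphs rule out acceleration in $\rho$. The lower bound of Yarmoshik and Klimenko (2026) contains a network factor of the same form as $\tau$.

### 2.2 Compressed Communication

The replica method originates with Tang et al. (2018) and Koloskova et al. (2019), and the repeated compressor with Huang et al. (2022). Our construction adapts the following known tools:

- random rotations (Suresh et al., 2017) and unbiased grid quantization (Alistarh et al., 2017);
- random linear network coding (Ho et al., 2006), with the projection analysis of Haeupler (2011) and the accounting for headers of Haeupler and Karger (2011);
- debiasing by random truncation (Rhee and Glynn, 2015);
- tree decompositions of prefix sums (Dwork et al., 2010), combined with the principle that older data should be protected more strongly (Sahai and Mitter, 2006).

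## 3 Main Results

### 3.1 Preliminaries

Round $t$ has three steps.

1. Each learner plays its decision.
2. The adversary, who knows the whole history, chooses the losses and a directed graph $\mathcal G_t$ on $[n]$. Learner $i$ sees $f_{t,i}$.
3. Each learner applies the compressor once, to a vector of its choice. It then sends the output to all its out-neighbors in $\mathcal G_t$, or stays silent. Silence is identified with the message $\mathbf 0$.

The history includes all private, shared and compressor randomness used so far. Randomness not yet used is independent of it.

**Assumption 1 (Network).** Divide the rounds into consecutive windows of length $B$. For each window there is a doubly stochastic matrix $P$ with $\|P-\frac1n\mathbf 1\mathbf 1^\top\|\le1-\rho$, where $\rho\in(0,1]$. For $i\ne j$, we have $P_{ij}>0$ only if the edge $j\to i$ occurs in that window.

The learners know $n$, $B$, $\rho$ and their own indices, but neither the graphs nor the matrices. The setting of Yang et al. (2026a) is the case $B=1$ with one fixed, symmetric, positive semidefinite $P$. We put

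$$\tau=\frac{\ln(1+n\rho)}{\rho}=\int_0^n\frac{dx}{1+\rho x},\qquad\text{so that}\qquad 1<\ln(1+n)\le\tau\le n .$$

**Assumption 2 (Convexity).** Every $f_{t,i}$ is convex on $\mathcal X$.

**Assumption 3 (Strong convexity).** Every $f_{t,i}$ is $\mu$-strongly convex on $\mathcal X$.

**Assumption 4 (Bounded gradient).** $\|\nabla f_{t,i}(\mathbf x)\|\le G$ on $\mathcal X$.

**Assumption 5 (Bounded domain).** $\mathcal X$ is closed and convex, contains $\mathbf 0$, and has diameter $D>0$.

Assumptions 3–5 imply $\mu D\le2G$, because $\mu\|\mathbf x-\mathbf y\|^2\le\langle\nabla f_{t,i}(\mathbf x)-\nabla f_{t,i}(\mathbf y),\mathbf x-\mathbf y\rangle$.

**Definition 1 (Compressor).** A possibly random map $\mathcal C:\mathbb R^d\to\mathbb R^d$ is $\omega$-contractive, with $\omega\in(0,1]$, if $\mathbb E\|\mathcal C(\mathbf x)-\mathbf x\|^2\le(1-\omega)\|\mathbf x\|^2$ for all $\mathbf x$.

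The compressor's randomness is drawn afresh in each round, independently of the inputs. It may be correlated across learners. Examples are Top-$k$ and Rand-$k$, with $\omega=k/d$, and *randomized gossip*, which returns its input with probability $\omega$ and $\mathbf 0$ otherwise.

Our bounds depend on the compressor through one number. For $\mathbf u$ uniform on the unit sphere, let

$$A=\frac{\max\{\langle\mathcal C(\mathbf u),\mathbf u\rangle,0\}^2}{\|\mathcal C(\mathbf u)\|^2}\quad(\text{with }0/0=0),\qquad p(\kappa)=\Pr[A\ge\kappa].$$

Define

$$\varphi(\kappa)=\tau+\frac{\tau d}{(1+\kappa d)^2}+\frac{d}{1+\kappa d},\qquad \Lambda=\inf_{0<\kappa\le1}\frac{\varphi(\kappa)}{p(\kappa)}.$$

**Lemma 1.**

(a) Every $\omega$-contractive compressor has $\Lambda\le\omega^{-1}(4\tau+2\ln(2/\omega))$.

(b) Deterministic compressors, Rand-$k$ and randomized gossip have $\Lambda=O(\tau/\omega)$.

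(c) If $d\ge\omega^{-2}$, deterministic compressors and Rand-$k$ have $\Lambda=O(\tau+\omega^{-1})$.

The compressor is known in advance. The learners fix $\kappa$ with $\varphi(\kappa)/p(\kappa)\le2\Lambda$ and set $p=p(\kappa)$.

### 3.2 Our Improved Algorithm

**Motivation.** FTRL does not need the exact average of the local gradients. The gradient of one random learner is unbiased for this average and obeys the same norm bound. It therefore suffices to move one sampled vector to learner 1, and to move the running sum from learner 1 to everyone else.

Both tasks use *words*, which are the elements of

$$\mathcal W=\{\mathbf q\in d^{-1/2}\mathbb Z^d:\|\mathbf q\|\le2\}.$$

The integer vector $\sqrt d\,\mathbf q$ has $\ell_1$ norm at most $2d$. Writing each coordinate as a sign bit, a unary magnitude and a terminator, we can store a word in $4d$ bits.

For $\|\mathbf x\|\le1$, let $Q(\mathbf x)$ round each coordinate at random to an adjacent multiple of $d^{-1/2}$, preserving its mean. Then $Q(\mathbf x)\in\mathcal W$.

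We also use codes $\mathrm{Enc}_k:\{0,1\}^k\to\{0,1\}^{8k}$ with Hamming distance greater than $2k$. They exist by greedy selection: by Hoeffding's inequality, a ball of radius $2k$ covers at most a fraction $e^{-k}$ of the cube.

**Coded broadcast.** Set

$$h=\max\{1,\lfloor\kappa d/256\rfloor\},\qquad g=\min\{h,\lceil d/h\rceil\},\qquad M=\lceil8(20\tau+g+3)/p\rceil .$$

A *packet* is an element of $(\mathbb F_2^g\setminus\{0\})\times\mathbb F_2^h$. We represent it by a unit codeword $\mathbf c\in\{\pm K^{-1/2}\}^K$.

- If $h=1$, there are two packets. We take $K=1$ and $\mathbf c=\pm1$.
- If $h\ge2$, a packet fits in $2h$ bits, and we apply $\mathrm{Enc}_{2h}$. Then $K=16h\le\kappa d/16$, and distinct codewords differ in more than $K/4$ positions.

In step 3 of each round, the shared bits supply a uniformly random $U\in\mathbb R^{d\times K}$ with orthonormal columns. A nonzero message $\mathbf m$ is decoded to the codeword whose signs agree most often with those of $U^\top\mathbf m$, with a fixed rule for ties.

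To send $\mathbf c$, a learner computes $\mathbf m=\mathcal C(U\mathbf c)$. It transmits $\mathbf m$ only if $\mathbf m$ is nonzero and decodes to $\mathbf c$. Hence no wrong packet is ever received.

> **Algorithm 1: Broadcast of a word $\mathbf q$ by learner $j$**
>
> 1. Learner $j$ applies $\mathrm{Enc}_{4d}$ to $\mathbf q$. It cuts the $32d$ bits, padded with zeros, into $\lceil32d/(gh)\rceil$ matrices $F\in\mathbb F_2^{h\times g}$.
> 2. For each $F$ in turn, set $V_j=\{(\mathbf a,F\mathbf a):\mathbf a\in\mathbb F_2^g\}$ and $V_i=\{0\}$ for $i\ne j$. In each of the next $MB$ rounds, every learner $i$:
>    - draws a uniform element of $V_i$ and, if it is nonzero, sends it as a packet;
>    - replaces $V_i$ by the span of $V_i$ and the packets it receives.
>
>    Learner $i$ recovers $F$ if $\dim V_i=g$ after these rounds.
> 3. A learner that lacks at most $8d$ of the $32d$ bits decodes $\mathbf q$.

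**Lemma 2.** Algorithm 1 takes $L_0=BM\lceil32d/(gh)\rceil=O(B\Lambda)$ rounds and never outputs a wrong word. If it starts at the beginning of a window, then, given the history, each fixed learner decodes $\mathbf q$ with probability at least $3/4$.

**Sampled uplink.** We use blocks of $L=2L_0$ rounds, indexed by $b$. Learner $i$ plays one decision $\mathbf x_i(b)$ throughout block $b$. Let $\nu=0$ for convex losses and $\nu=\mu/2$ for strongly convex losses, so that $\nu D\le G$. Put

$$\mathbf z_i(b)=\frac1L\sum_{t\in\text{block }b}\nabla f_{t,i}(\mathbf x_i(b))-\nu\mathbf x_i(b),\qquad\|\mathbf z_i(b)\|\le H:=2G .$$

Blocks are grouped into *epochs*. After each block, a shared fair coin decides whether the epoch ends. When it does, a random learner quantizes its average over that epoch. It broadcasts the resulting word in every block of the next epoch.

The $(r+1)$-st attempt takes place with probability $2^{-r}$. Learner 1 therefore multiplies the word by $2^r$ if that attempt is the first to arrive. This removes the bias even though the failure probabilities are unknown and controlled by the adversary. We denote the running sum of learner 1 by $\mathbf s(b)$.

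**Multiscale downlink.** For $k\ge1$, let $N_k=256^k$ and $\Gamma_k=2^{17k}\sigma$, where $\sigma=5H$. Level $k$ owns the blocks $b\equiv2^{k-1}\pmod{2^k}$. Its *intervals* are the sets of blocks $I=((a-1)N_k,aN_k]$ for $a\ge1$.

At the end of $I$, learner 1 computes $\boldsymbol\delta_I=\mathbf s(aN_k)-\mathbf s((a-1)N_k)$. It sets $\mathbf r_0=\boldsymbol\delta_I/\Gamma_k$ if $\|\boldsymbol\delta_I\|\le\Gamma_k$, and $\mathbf r_0=\mathbf 0$ otherwise. For $m=1,\dots,18k$, it lets $\mathbf q_m$ be a point of $d^{-1/2}\mathbb Z^d$ nearest to $\mathbf r_{m-1}$, and sets $\mathbf r_m=2(\mathbf r_{m-1}-\mathbf q_m)$. By induction, $\|\mathbf r_m\|\le1$ and $\mathbf q_m\in\mathcal W$.

Level $k$ owns $128^k\ge126k^2$ blocks of its next interval. Learner 1 uses them, in a fixed order, to broadcast each $\mathbf q_m$ exactly $7k$ times. Learner $i$ sets

$$\hat{\boldsymbol\delta}_{I,i}=\Gamma_k\sum_{m=1}^{18k}2^{1-m}\mathbf q_m$$

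if it obtains all these words, and $\hat{\boldsymbol\delta}_{I,i}=\mathbf 0$ otherwise.

After block $b$, let $c_k=N_k\max\{\lfloor b/N_k\rfloor-1,0\}$. The sequence $c_k$ is nonincreasing and eventually zero. Each $(c_{k+1},c_k]$ is a union of level-$k$ intervals whose transmission has finished. Learner $i$ can thus form

$$\hat{\mathbf s}_i(b)=\sum_{k\ge1}\ \sum_{\text{level-}k\ I\subseteq(c_{k+1},c_k]}\hat{\boldsymbol\delta}_{I,i}.\tag{1}$$

**Overall algorithm.**

> **Algorithm 2: SB-FTRL**
>
> Initialize $\mathbf s(0)=\hat{\mathbf s}_i(0)=\mathbf a_i=\mathbf q=\mathbf 0$, $r=\ell=\chi=0$ and $J=1$. For $b=1,2,\dots$:
>
> 1. Learner $i$ plays $\mathbf x_i(b)=\Pi_{\mathcal X}(-\hat{\mathbf s}_i(b-1)/\lambda_b)$ throughout the block.
> 2. In the first $L_0$ rounds, learner $J$ broadcasts $\mathbf q$. If $\chi=1$ and learner 1 decodes it, set $\mathbf s(b)=\mathbf s(b-1)+2^r\ell H\mathbf q$ and $\chi=0$. Otherwise set $\mathbf s(b)=\mathbf s(b-1)$.
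> 3. In the last $L_0$ rounds, learner 1 broadcasts the scheduled downlink word, if there is one. Every learner computes (1).
> 4. Set $\mathbf a_i\leftarrow\mathbf a_i+\mathbf z_i(b)$ for all $i$, and $r\leftarrow r+1$.
> 5. Toss a shared fair coin. On heads, draw a shared uniform $J\in[n]$, and set $\ell=r$ and $\mathbf q=Q(\mathbf a_J/(\ell H))$. Then reset $r=0$, $\chi=1$ and all $\mathbf a_i=\mathbf 0$. On tails, do nothing.

Only learner 1 stores $\chi$, and only learner $J$ computes $\mathbf q$. The horizon $T$ is not an input.

**Theorem 1.** Under Assumptions 1, 2, 4 and 5, Algorithm 2 with $\nu=0$ and $\lambda_b=G\sqrt b/D$ satisfies, for all $i$ and $T$,

$$\mathbb E[R(T,i)]=O\big(nGD\sqrt{LT}\big),\qquad L=O(B\Lambda)=O\big(B\omega^{-1}(\tau+\ln\omega^{-1})\big).$$

**Theorem 2.** Under Assumptions 1, 3, 4 and 5, Algorithm 2 with $\nu=\mu/2$ and $\lambda_b=\nu b$ satisfies, for all $i$ and $T$ and with the same $L$,

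$$\mathbb E[R(T,i)]=O\Big(\frac{nG^2}{\mu}L\ln\Big(1+\frac TL\Big)\Big).$$

**Remark.** The term $\ln\omega^{-1}$ is absorbed by $\tau$ whenever $\omega\ge e^{-\tau}$, and in particular whenever $\omega\ge1/n$. It is absent for the compressors of Lemma 1(b). For Top-$k$ or Rand-$k$ with $k\ge\sqrt d$ and $B=1$, we have $L=O(\tau+\omega^{-1})$. When $\omega\le\sqrt\rho$, this improves on the fixed-network bound of Yang et al. (2026b), although our network changes adversarially.

### 3.3 Lower Bounds

Let $n\ge4$, $0<\rho\le1/64$ and

$$L_*=\frac{B\tau}{160\,\omega}.$$

Let $\mathcal X$ be the ball having the segment $[\mathbf 0,D\mathbf e_1]$ as a diameter. The compressor is randomized gossip, with any joint law for the learners' coins. The algorithm may use shared randomness, compress vectors of any norm, and see the graphs.

**Theorem 3.** For every algorithm and every $T$, there is an adversary satisfying Assumptions 1, 2 and 4 such that

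$$\mathbb E[R(T,1)]\ge\frac{nGD}{8}\min\big\{T,\sqrt{L_*T}\big\}.$$

**Theorem 4.** For every algorithm and every $T$, there is an adversary satisfying Assumptions 1, 3 and 4, with $G=\mu D$, such that

$$\mathbb E[R(T,1)]\ge\frac{nG^2}{48\mu}L_*\ln\Big(1+\frac{T}{2L_*}\Big).$$

**Remark.** Both adversaries use undirected graphs and symmetric positive semidefinite matrices. The case $\omega=1$ gives lower bounds for exact communication. Hence the compressors of Lemma 1(c) cost only a constant factor in regret when $\omega\ge1/\tau$.

## 4 Extension to Other Communication Settings

The regret analysis uses the network only through Lemma 2. A faster broadcast therefore gives a smaller regret.

### 4.1 Fixed Networks

**Theorem 5.** Suppose that every $\mathcal G_t$ is the same strongly connected directed graph, of known diameter $\Delta$, and that receivers can tell senders apart. Then Theorems 1 and 2 hold with $B=1$ and $\tau$ replaced by $\Delta$. With a modified broadcast, they hold with $L=O(\Delta/\omega)$ for every compressor.

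Under the assumptions of Yang et al. (2026a,b), we have $\Delta=O(\rho^{-1/2}\ln n)$. In their setting, our method therefore also removes the factor $\ln\rho^{-1}$ from the best published value of $L$.

### 4.2 Inputs of Any Norm

Definition 1 does not restrict the norm of the input. Using this freedom closes the remaining gap.

**Theorem 6.** For every $\omega$-contractive compressor, a variant of Algorithm 2 without shared randomness satisfies the bounds of Theorems 1 and 2 with $L=O(B\tau/\omega)$. Hence, in the setting of Section 3.3, the minimax regret over all $\omega$-contractive compressors is

$$\Theta\big(nGD\min\{T,\sqrt{L_*T}\}\big)\qquad\text{and}\qquad\Theta\Big(\frac{nG^2}{\mu}L_*\ln\Big(1+\frac{T}{L_*}\Big)\Big)$$

for convex and strongly convex losses, respectively.

**Remark.** This variant stores its message in the magnitude of the input, so it is unsuitable for finite precision. Algorithm 1 compresses only unit vectors, reads only the direction of the output, and carries $O(1+\kappa d)$ bits per message.

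## 5 Conclusion

We have determined the minimax regret of D-OCO with contractive compression on adversarially changing networks. For common compressors in high dimension, we have also shown that the costs of the network and of compression add. Two questions remain open. The first is whether the term $\ln\omega^{-1}$ is necessary when inputs must be unit vectors. The second is whether the lower bounds for $\omega<1$ persist when the graphs are fixed in advance.

## A Proof of Theorems

### A.1 Proof of Theorem 1

Let $\mathbf z(b)=\frac1n\sum_i\mathbf z_i(b)$, and let $\mathcal F_b$ be the history just before the coin of block $b$. We use three lemmas, which are proved in Appendix B.

**Lemma 3 (Uplink).** There are vectors $\boldsymbol\xi(b)$, determined by the end of block $b$, such that $\mathbb E[\boldsymbol\xi(b)\mid\mathcal F_b]=\mathbf 0$ and $\mathbb E\|\boldsymbol\xi(b)\|^2\le18H^2$. With $\bar{\mathbf s}(b)=\sum_{a\le b}(\mathbf z(a)+\boldsymbol\xi(a))$, we have

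$$\mathbb E\|\mathbf s(b)-\bar{\mathbf s}(b)\|\le6H,\qquad\mathbb E\|\mathbf s(b)-\mathbf s(b-1)\|^2\le\sigma^2 .$$

**Lemma 4 (Downlink).** For all $i$ and $b$, we have $\mathbb E\|\hat{\mathbf s}_i(b)-\mathbf s(b)\|\le2048\sigma$.

**Lemma 5 (FTRL).** Let $\lambda_b=\alpha_b+\nu(b-1)$, where $0<\alpha_1\le\alpha_2\le\cdots$. For arbitrary vectors $\mathbf v_b$, let $\phi_b(\mathbf u)=\langle\mathbf v_b,\mathbf u\rangle+\frac\nu2\|\mathbf u\|^2$ and $\mathbf u_b=\Pi_{\mathcal X}(-\sum_{a<b}\mathbf v_a/\lambda_b)$. Then, for all $\mathbf x\in\mathcal X$,

$$\sum_{b\le\bar b}\big(\phi_b(\mathbf u_b)-\phi_b(\mathbf x)\big)\le\frac{\alpha_{\bar b}D^2}2+\sum_{b\le\bar b}\frac{\|\mathbf v_b+\nu\mathbf u_b\|^2}{2\lambda_b}.$$

We treat both values of $\nu$ together, taking $\alpha_b=G\sqrt b/D$ if $\nu=0$ and $\alpha_b=\nu$ otherwise. Let $\bar b=\lfloor T/L\rfloor$. The last, incomplete block costs at most $nGD\min\{L,T\}$ against any comparator. Assume for now that $\bar b\ge1$.

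Define $\mathbf y(b)=\Pi_{\mathcal X}(-\bar{\mathbf s}(b-1)/\lambda_b)$ and $e_j(b)=\|\mathbf x_j(b)-\mathbf y(b)\|$. Since projection is nonexpansive, Lemmas 3 and 4 give

$$\mathbb E[e_j(b)]\le(2048\sigma+6H)/\lambda_b\le2^{15}G/\lambda_b.\tag{2}$$

Fix a round $t$ in block $b$, omit the argument $b$, and let $\mathbf g=\nabla f_{t,j}(\mathbf x_j)$. For every $\mathbf x\in\mathcal X$,

$$\begin{aligned}
f_{t,j}(\mathbf x_i)-f_{t,j}(\mathbf x)&\le G(e_i+e_j)+\langle\mathbf g,\mathbf x_j-\mathbf x\rangle-\nu\|\mathbf x_j-\mathbf x\|^2\\
&\le G(e_i+4e_j)+\langle\mathbf g,\mathbf y-\mathbf x\rangle-\nu\|\mathbf y-\mathbf x\|^2\\
&\le G(e_i+5e_j)+\langle\mathbf g-\nu\mathbf x_j,\mathbf y-\mathbf x\rangle+\tfrac\nu2\big(\|\mathbf y\|^2-\|\mathbf x\|^2-\|\mathbf y-\mathbf x\|^2\big).
\end{aligned}\tag{3}$$

The second line uses $\|\mathbf x_j-\mathbf x\|^2\ge\|\mathbf y-\mathbf x\|^2-2De_j$ and $\nu D\le G$. The third uses $\nu\langle\mathbf x_j-\mathbf y,\mathbf y-\mathbf x\rangle\le Ge_j$ and the identity $2\langle\mathbf y,\mathbf y-\mathbf x\rangle=\|\mathbf y\|^2-\|\mathbf x\|^2+\|\mathbf y-\mathbf x\|^2$.

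Introduce

$$\phi_b(\mathbf u)=\langle\mathbf z(b)+\boldsymbol\xi(b),\mathbf u\rangle+\tfrac\nu2\|\mathbf u\|^2,\qquad\psi_b(\mathbf u)=-\langle\boldsymbol\xi(b)+\nu\mathbf y(b),\mathbf u\rangle+\tfrac\nu2\|\mathbf u\|^2 .$$

For every $\mathbf u$,

$$\psi_b(\mathbf y(b))-\psi_b(\mathbf u)=\langle\boldsymbol\xi(b),\mathbf u-\mathbf y(b)\rangle-\tfrac\nu2\|\mathbf u-\mathbf y(b)\|^2.\tag{4}$$

Summing (3) over $t$ and $j$, the regret against $\mathbf x$ on the complete blocks is at most

$$nL\sum_{b\le\bar b}\Big[\phi_b(\mathbf y(b))-\phi_b(\mathbf x)+\psi_b(\mathbf y(b))-\psi_b(\mathbf x)+Ge_i(b)+\frac{5G}n\sum_je_j(b)\Big].$$

Lemma 5 bounds the $\phi_b$ terms directly.

The best comparator may depend on the noise, so for the $\psi_b$ terms we use an auxiliary sequence, following Nemirovski et al. (2009). Let $\mathbf u(b)$ be the iterates of Lemma 5 for the functions $\psi_b$. That lemma bounds $\sum_b(\psi_b(\mathbf u(b))-\psi_b(\mathbf x))$ for all $\mathbf x$ at once. Both $\mathbf u(b)$ and $\mathbf y(b)$ are $\mathcal F_b$-measurable, so (4) gives $\mathbb E[\psi_b(\mathbf y(b))-\psi_b(\mathbf u(b))]\le0$.

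The squared norms in the two applications of Lemma 5 satisfy

$$\mathbb E\|\mathbf z(b)+\boldsymbol\xi(b)+\nu\mathbf y(b)\|^2\le81G^2,\qquad\mathbb E\|\boldsymbol\xi(b)+\nu(\mathbf y(b)-\mathbf u(b))\|^2\le73G^2 .$$

Together with (2), this yields

$$\mathbb E[R(T,i)]\le nL\Big(\alpha_{\bar b}D^2+2^{18}G^2\sum_{b\le\bar b}\frac1{\lambda_b}\Big)+nGD\min\{L,T\},\tag{5}$$

where the first term is omitted if $\bar b=0$.

For $\lambda_b=\alpha_b=G\sqrt b/D$, the bracket is $O(GD\sqrt{T/L})$. Also $\min\{L,T\}\le\sqrt{LT}$. The bound on $L$ follows from Lemmas 1 and 2. ∎

### A.2 Proof of Theorem 2

Apply (5) with $\alpha_b=\nu$ and $\lambda_b=\nu b$. Since $\nu D\le G$, the bracket is $O(G^2\mu^{-1}(1+\ln\bar b))$. For $\bar b\ge1$, we have $1+\ln\bar b=O(\ln(1+T/L))$.

The last term of (5) is at most $2nG^2\mu^{-1}L\min\{1,T/L\}$, and $\min\{1,x\}\le2\ln(1+x)$ for $x\ge0$. ∎

### A.3 Proof of Theorem 3

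**The graphs.** Let $w_0=\lfloor n/2\rfloor$ and $W_0=[w_0]$. The adversary works in *phases* and maintains a set $W\ni1$, which equals $W_0$ at the start of each phase. Write $w=|W|$ and $m=\lceil16\rho w\rceil$. For $w\ge2$, we have $m\le\lceil w/4\rceil\le w/2$.

Only the last round of each window has edges. Its graph consists of a clique on $W$, a clique on $[n]\setminus W$, and a matching of $m$ edges between $W\setminus\{1\}$ and $[n]\setminus W$, chosen by a fixed rule.

After that round, a matched member of $W$ is removed from $W$ if its partner's compressor coin was a success. When $W=\{1\}$, the phase ends, and a new one starts in the next round. The graphs and phases depend only on past compressor coins.

**The spectral gap.** Give the edges of the two cliques weights $1/(4w)$ and $1/(4(n-w))$, and give the matching edges weight $1/4$. Let $\mathcal L$ be the weighted Laplacian. All weighted degrees are at most $1/2$, so $P=I-\mathcal L$ is symmetric, doubly stochastic and positive semidefinite.

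Take $x\in\mathbb R^n$ with $x\perp\mathbf 1$. Let $a$ and $a'$ be its means on the two cliques, and $V$ the total squared deviation from these means. Let $E$ be the sum of $(x_u-x_v)^2$ over the matching. Then

$$x^\top\mathcal Lx=\frac{V+E}4,\qquad m(a-a')^2\le3(V+E).$$

The inequality follows by writing $a-a'=(a-x_u)+(x_u-x_v)+(x_v-a')$ for each matching edge. Hence

$$\|x\|^2\le V+w(a-a')^2\le\frac{4w}m(V+E)\le\frac{x^\top\mathcal Lx}{\rho},$$

and Assumption 1 holds.

**The number of phases.** Let $\Psi(w)=\sum_{v=2}^w1/\lceil16\rho v\rceil$. At most $w/2$ learners leave $W$ in a round, so each departure lowers $\Psi$ by at most $2/m$. The expected decrease in a round with edges is therefore at most $2\omega$.

Every completed phase lowers $\Psi$ by exactly $\Psi(w_0)$. Using $\lceil16\rho v\rceil\le16(1+\rho(v-2))$ and $w_0-1\ge n/5$, we get

$$\Psi(w_0)\ge\frac1{16}\int_0^{w_0-1}\frac{dx}{1+\rho x}\ge\frac\tau{80}.$$

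Let $Z_t$ be the index of the phase containing round $t$. At most $(t-1)/B$ earlier rounds have edges, so

$$\mathbb E[Z_t]\le1+\frac{2\omega(t-1)}{B\Psi(w_0)}\le1+\frac{t-1}{L_*}.\tag{6}$$

**Hidden variables.** Phase $z$ has a hidden variable $\epsilon_z$. These variables are independent of the compressor coins and of the algorithm's random bits. They determine the losses of the $n'=\lceil n/2\rceil$ learners outside $W_0$. The losses of the learners in $W_0$ are fixed.

Condition on all compressor coins and all random bits of the algorithm. This fixes the graphs and the phases. During phase $z$, the state of every current member of $W$ is a function of $\epsilon_1,\dots,\epsilon_{z-1}$ alone. Indeed, this holds when the phase starts, and a learner that stays in $W$ receives only $\mathbf 0$ from outside $W$. In particular, $\mathbf x_1(t)$ is a function of $\epsilon_1,\dots,\epsilon_{Z_t-1}$.

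**The losses.** Let the $\epsilon_z$ be independent uniform signs. Set $f_{t,j}=0$ for $j\in W_0$, and $f_{t,j}(\mathbf x)=G\epsilon_{Z_t}\langle\mathbf e_1,\mathbf x\rangle$ otherwise. The expected global loss of learner 1 is zero.

Let $\ell_z$ be the number of rounds of phase $z$ within $[T]$. The comparator may choose $\mathbf 0$ or $D\mathbf e_1$. By the Khintchine and Cauchy–Schwarz inequalities, the conditional expected regret is at least

$$\frac{n'GD}2\,\mathbb E\Big|\sum_z\ell_z\epsilon_z\Big|\ge\frac{nGD}{4\sqrt2}\Big(\sum_z\ell_z^2\Big)^{1/2}\ge\frac{nGDT}{4\sqrt{2Z_T}}.$$

Jensen's inequality and (6) give $\mathbb E[R(T,1)]\ge nGDT/(4\sqrt{2(1+T/L_*)})$, which implies the theorem. ∎

### A.4 Proof of Theorem 4

Use the same graphs. Draw $\theta$ uniformly from $[0,1]$. Given $\theta$, let the $\epsilon_z$ be independent Bernoulli variables with mean $\theta$. Set

$$f_{t,j}(\mathbf x)=\tfrac\mu2\|\mathbf x\|^2\quad(j\in W_0),\qquad f_{t,j}(\mathbf x)=\tfrac\mu2\|\mathbf x-D\epsilon_{Z_t}\mathbf e_1\|^2\quad(j\notin W_0).$$

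All gradients on $\mathcal X$ have norm at most $\mu D$.

Compare with $\mathbf x^*=(n'/n)D\theta\mathbf e_1\in\mathcal X$, and condition as in Section A.3. Given also $\theta$ and the earlier hidden variables, the expected excess global loss in round $t$ is $\frac{n\mu}2\|\mathbf x_1(t)-\mathbf x^*\|^2$.

Under the uniform prior, any estimator of $\theta$ from $k$ Bernoulli samples has mean squared error at least the expected posterior variance, which is $1/(6(k+2))$. Here $k=Z_t-1$ and $n'/n\ge1/2$. By Jensen's inequality and (6),

$$\mathbb E[R(T,1)]\ge\frac{n\mu D^2}{48}\sum_{t=1}^T\frac1{2+(t-1)/L_*}\ge\frac{n\mu D^2}{48}L_*\ln\Big(1+\frac T{2L_*}\Big).\qquad∎$$

### A.5 Proof of Theorem 5

Fix a target $i$. In the proof of Lemma 7 below, replace the potential by the distance from the current set to $i$. Until $i$ is reached, this distance falls in each round with conditional probability at least $\beta$. The same exponential bound gives $\Pr[i\notin S_M]\le e^{\Delta-\beta M/2}$.

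The proof of Lemma 2 needs only this estimate for a fixed target, and the proofs of Lemmas 1 and 2 otherwise use only $\tau\ge1$. This proves the first claim.

For the second claim, let $m=\lceil2/\omega\rceil$ and replace each round of Algorithm 1 by $2m$ rounds.

In the first $m$ rounds, the sender runs the repeated compressor of Huang et al. (2022) on $\mathbf u=U\mathbf c$. It starts from $\mathbf m_0=\mathbf 0$ and transmits the increments of $\mathbf m_l=\mathbf m_{l-1}+\mathcal C(\mathbf u-\mathbf m_{l-1})$. By Definition 1,

$$\mathbb E\|\mathbf m_m-\mathbf u\|^2\le(1-\omega)^m\le e^{-2}.$$

By (7) and Markov's inequality, the compressor $\mathbf u\mapsto\mathbf m_m$ has $p(1/2)\ge1/2$. By Lemma 6 with $\kappa=1/2$, the vector $\mathbf m_m$ decodes correctly with probability at least $1/4$.

In the next $m$ rounds, the sender transmits $\mathcal C(\mathbf e_1)$ if the decoding is correct, and stays silent otherwise. A receiver accepts the packet only if one of these messages is nonzero. Since $\Pr[\mathcal C(\mathbf e_1)\ne\mathbf 0]\ge\omega$, a packet is delivered with probability at least $(1-e^{-2})/4\ge1/8$. No wrong packet is accepted.

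The proof of Lemma 2 now applies with $\kappa=1/2$, $p=1/4$ and $\tau=\Delta$. It gives $L=O(m\Delta)=O(\Delta/\omega)$.

Finally, we recall the standard bound on $\Delta$ (Chung et al., 1994). Let $P$ be symmetric and positive semidefinite with gap $\rho$. A rescaled Chebyshev polynomial $\pi$ of degree $O(\rho^{-1/2}\ln n)$ has $\pi(1)=1$ and $|\pi|<1/n$ on $[0,1-\rho]$. All entries of $\pi(P)$ are then positive, so $\Delta\le\deg\pi$. ∎

### A.6 Proof of Theorem 6

By Markov's inequality, $\|\mathcal C(\mathbf x)-\mathbf x\|^2\le(1-\omega/2)\|\mathbf x\|^2$ with probability at least $\omega/2$. On this event, $\|\mathcal C(\mathbf x)\|/\|\mathbf x\|\in[\omega/4,2]$.

To send an integer $m\ge0$, a learner compresses $\mathbf x=(16/\omega)^m\mathbf e_1$. It transmits the output only if the ratio lies in this range. The resulting ranges of $\|\mathcal C(\mathbf x)\|$ are disjoint for different $m$, so any finite message can be sent without error.

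To broadcast a message, every learner that knows it tries to send it in every round. By Lemma 7, all learners know it after $L_0=B\lceil4(20\tau+3)/\omega\rceil$ rounds, with probability at least $1-e^{-3}>7/8$.

Now let learner 1 toss the epoch coins and draw $J$ privately. Each block contains three broadcasts.

1. Learner 1 announces $J$ and the endpoints of the last completed epoch.
2. If learner $J$ receives this request, it broadcasts $\mathbf q$. It computes $\mathbf q$ from its stored vectors $\mathbf z_J(\cdot)$ on the first receipt, and reuses it afterwards.
3. Learner 1 sends the downlink word.

In the analysis, we may regard $\mathbf q$ as drawn when the epoch ends. Given the history, learner 1 receives $\mathbf q$ in each block with probability at least $3/4$. Lemmas 3 and 4 and inequality (5) therefore hold with $L=3L_0$.

The minimax statement follows from Theorems 3 and 4 and the trivial bound $R(T,i)\le nGDT$. ∎

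## B Proof for Supporting Lemmas

### B.1 Proof of Lemma 1

The squared distance from the unit vector $\mathbf u$ to the ray generated by $\mathcal C(\mathbf u)$ is $1-A$. Thus

$$1-A\le\|\mathcal C(\mathbf u)-\mathbf u\|^2.\tag{7}$$

(a) By (7), $\int_0^1p(\kappa)\,d\kappa=\mathbb E[A]\ge\omega$, so $\int_{\omega/2}^1p(\kappa)\,d\kappa\ge\omega/2$. Integrating $\Lambda p(\kappa)\le\varphi(\kappa)$ gives

$$\frac{\Lambda\omega}2\le\int_{\omega/2}^1\varphi(\kappa)\,d\kappa\le\tau+\tau+\ln\frac2\omega .$$

(b) A deterministic compressor has $p(\omega)=1$ by (7). Randomized gossip has $p(1)=\omega$.

For Rand-$k$, the variable $A$ is the squared norm of $k$ coordinates of $\mathbf u$. Hence $\mathbb E[A]=\omega$ and $\mathbb E[A^2]=\frac{k(k+2)}{d(d+2)}\le3\omega^2$. The Paley–Zygmund inequality gives $p(\omega/2)\ge1/12$.

The claim follows from $\varphi(\kappa)\le\tau+\tau/(4\kappa)+1/\kappa\le3\tau/\kappa$.

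(c) Use the same values of $\kappa$ in the bound $\varphi(\kappa)\le\tau+\tau/(\kappa^2d)+1/\kappa$. ∎

### B.2 Proof of Lemma 2

We first analyze one transmission, and then the spread of information.

**Lemma 6.** Given the history, the current graph and the packet, the sender transmits with probability at least $p/2$.

*Proof.* The vector $\mathbf u=U\mathbf c$ is uniform on the sphere, so $A\ge\kappa$ with probability $p$. Condition on $\mathbf u$ and $\mathbf m=\mathcal C(\mathbf u)$ in this event. Write $\mathbf m/\|\mathbf m\|=\sqrt A\,\mathbf u+\mathbf v$, where $\mathbf v\perp\mathbf u$ and $\|\mathbf v\|\le1$. Then

$$U^\top\mathbf m/\|\mathbf m\|=\sqrt A\,\mathbf c+\mathbf w,\qquad\mathbf w=U^\top\mathbf v\perp\mathbf c .$$

If $K=1$, then $\mathbf w=0$ and the decoding is correct.

Suppose $K>1$. The compressor sees $U$ only through $\mathbf u$. Hence, for each unit vector $\mathbf e\perp\mathbf c$, the vector $U\mathbf e$ is conditionally uniform on the unit sphere of $\mathbf u^\perp$. It follows that

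$$\mathbb E\|\mathbf w\|^2\le\frac{K-1}{d-1}\le\frac Kd\le\frac\kappa{16}.$$

So $\|\mathbf w\|^2\le\kappa/8$ with conditional probability at least $1/2$. Coordinate $l$ can have a wrong or zero sign only if $w_l^2\ge\kappa/K$. At most $K/8$ signs are then wrong, which is less than half the distance of the code. ∎

**Lemma 7.** Count rounds from the start of a window. Let $\emptyset\ne S_0\subseteq S_1\subseteq\cdots$ be sets of learners, with $S_t$ determined by the end of round $t$. Suppose that for every $j\in S_{t-1}$, given the history and $\mathcal G_t$, all out-neighbors of $j$ belong to $S_t$ with probability at least $\beta$. Then, for every integer $M\ge1$,

$$\Pr[S_{MB}\ne[n]]\le\exp(20\tau-\beta M/2).$$

*Proof.* Consider a window that starts with a set $S$ of size $s<n$, and let $P$ be its matrix. With $v=\mathbf 1_S-\frac sn\mathbf 1$,

$$\sum_{i\notin S,\,j\in S}P_{ij}=\|v\|^2-v^\top Pv\ge\rho\,\frac{s(n-s)}n\ge\frac\rho2\min\{s,n-s\}.$$

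Scan the edges of the window in order of appearance, using a fixed order within each round. Keep an edge if it goes from $S$ to $[n]\setminus S$ and shares no endpoint with an edge already kept.

The endpoints of the kept edges cover all edges leaving $S$, and each endpoint covers weight at most one in the sum above. So the number of kept edges is at least

$$m(s)=\lceil\rho\min\{s,n-s\}/4\rceil .$$

Let $Y\in[0,1]$ be the fraction of the first $m(s)$ kept edges whose head lies in the set at the end of the round in which the edge was kept. Whether an edge is kept is decided before that round's transmissions. Thus $\mathbb E[Y]\ge\beta$, given the history at the start of the window. For windows that start with $S=[n]$, put $Y=1$.

Define the potential $\Phi(s)=\sum_{s'=s}^{n-1}2/m(s')$. Since $m(s)\le\min\{s,n-s\}$, we have $m(s')\le2m(s)$ for $s\le s'<s+m(s)$. The set gains at least $Ym(s)$ members during the window, so $\Phi$ falls by at least $Y$. Moreover,

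$$\Phi(1)\le4\sum_{l=1}^n\frac1{\lceil\rho l/4\rceil}\le20\sum_{l=1}^n\frac1{1+\rho l}\le20\tau .$$

Therefore $S_{MB}\ne[n]$ implies $Y_1+\dots+Y_M\le20\tau$. By convexity, each $Y_a$ satisfies $\mathbb E[e^{-Y_a}\mid\text{past}]\le1-(1-e^{-1})\beta\le e^{-\beta/2}$. Markov's inequality, applied to $e^{-\sum_aY_a}$, completes the proof. ∎

**Reliability.** Fix a matrix $F$ of Algorithm 1 and a target $i$. Following Haeupler (2011), fix a nonzero $\mathbf y\in\mathbb F_2^g$. Let $S_t$ be the set of learners whose subspace contains a pair $(\mathbf a,F\mathbf a)$ with $\mathbf a^\top\mathbf y=1$.

The source belongs to $S_0$. A member of $S_{t-1}$ draws such a pair with probability $1/2$. By Lemma 6, the hypothesis of Lemma 7 holds with $\beta=p/4$.

If $\dim V_i<g$ at the end, then $i\notin S_{MB}$ for some nonzero $\mathbf y$. By the union bound, this has probability at most

$$2^g\exp(20\tau-pM/8)\le e^{-3}<1/16 .$$

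The expected number of missing bits is thus at most $2d$. It exceeds $8d$ with probability at most $1/4$. Since $\mathrm{Enc}_{4d}$ has distance greater than $8d$, the word is uniquely determined whenever at most $8d$ bits are missing.

**Duration.** We have

$$gh\le2d,\qquad\frac d{gh}\le1+\frac d{h^2},\qquad h\ge\frac{1+\kappa d}{513}.$$

Hence

$$L_0=O\Big(\frac Bp(\tau+g)\frac d{gh}\Big)=O\Big(\frac Bp\Big(\tau+\frac{\tau d}{h^2}+\frac dh\Big)\Big)=O\Big(\frac{B\varphi(\kappa)}p\Big)=O(B\Lambda).\qquad∎$$

### B.3 Proof of Lemma 3

At the end of block $b$, define $\mathbf v(b)=\chi2^r\ell H\mathbf q$ and $\bar{\mathbf a}(b)=\frac1n\sum_i\mathbf a_i$. Set

$$\bar{\mathbf s}(b)=\mathbf s(b)+\mathbf v(b)+\bar{\mathbf a}(b),\qquad\boldsymbol\xi(b)=\bar{\mathbf s}(b)-\bar{\mathbf s}(b-1)-\mathbf z(b).$$

Since $\bar{\mathbf s}(0)=\mathbf 0$, this agrees with the formula for $\bar{\mathbf s}(b)$ in the lemma.

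Let $\mathbf v'=\mathbf 0$ if learner 1 decodes the uplink word in block $b$, and $\mathbf v'=\mathbf v(b-1)$ otherwise. By construction and Lemma 2,

$$\mathbf s(b)+\mathbf v'=\mathbf s(b-1)+\mathbf v(b-1),\qquad\mathbb E\|\mathbf v'\|^2\le\tfrac14\mathbb E\|\mathbf v(b-1)\|^2 .$$

Let $r'$ and $\mathbf a'=\bar{\mathbf a}(b-1)+\mathbf z(b)$ be the counter and the average accumulator after line 4. The counter depends only on the epoch coins, and $\Pr[r'\ge k]\le2^{1-k}$. Hence $\mathbb E[r']\le2$ and $\mathbb E[r'^2]\le6$.

The coin has two outcomes.

- On tails, $\mathbf v(b)=2\mathbf v'$ and $\bar{\mathbf a}(b)=\mathbf a'$, so $\boldsymbol\xi(b)=\mathbf v'$.
- On heads, $\bar{\mathbf a}(b)=\mathbf 0$, so $\boldsymbol\xi(b)=-\mathbf v'+(\mathbf v(b)-\mathbf a')$. Given $\mathcal F_b$ and heads, $\mathbf v(b)$ has mean $\mathbf a'$ and norm at most $2Hr'$.

Therefore $\mathbb E[\boldsymbol\xi(b)\mid\mathcal F_b]=\mathbf 0$, and

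$$\mathbb E\|\mathbf v(b)\|^2\le2\,\mathbb E\|\mathbf v'\|^2+2H^2\,\mathbb E[r'^2]\le\tfrac12\mathbb E\|\mathbf v(b-1)\|^2+12H^2 .$$

By induction, $\mathbb E\|\mathbf v(b)\|^2\le24H^2\le\sigma^2$. The cross term on heads has mean zero, so

$$\mathbb E\|\boldsymbol\xi(b)\|^2\le\mathbb E\|\mathbf v'\|^2+12H^2\le18H^2 .$$

Finally, $\|\mathbf s(b)-\mathbf s(b-1)\|\le\|\mathbf v(b-1)\|$ and $\mathbb E\|\bar{\mathbf a}(b)\|\le\frac12H\,\mathbb E[r']\le H$. These give the two remaining bounds. ∎

### B.4 Proof of Lemma 4

Let $I$ be a level-$k$ interval. By Lemma 3 and Minkowski's inequality, $\mathbb E\|\boldsymbol\delta_I\|^2\le N_k^2\sigma^2$. We split the error $\|\hat{\boldsymbol\delta}_{I,i}-\boldsymbol\delta_I\|$ into three cases.

1. *The increment exceeds $\Gamma_k$.* The estimate is $\mathbf 0$. This case contributes at most $\mathbb E\|\boldsymbol\delta_I\|^2/\Gamma_k\le2^{-k}\sigma$.
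2. *A word is missing.* The estimate is again $\mathbf 0$. Given the history at the end of $I$, Lemma 2 bounds the probability of this case by $18k\cdot4^{-7k}\le2^{-9k}$. It contributes at most $2^{-9k}N_k\sigma=2^{-k}\sigma$.
3. *Neither occurs.* Since $\mathbf r_0=\sum_{m\le18k}2^{1-m}\mathbf q_m+2^{-18k}\mathbf r_{18k}$, the error is at most $2^{-18k}\Gamma_k=2^{-k}\sigma$.

Thus $\mathbb E\|\hat{\boldsymbol\delta}_{I,i}-\boldsymbol\delta_I\|\le3\cdot2^{-k}\sigma$.

For every $k$, we have $b-c_k<2N_k$. So (1) uses at most $2N_{k+1}/N_k=512$ intervals of level $k$. Over all levels, these intervals partition $(0,c_1]$, and fewer than $512$ blocks remain in $(c_1,b]$. Therefore

$$\mathbb E\|\hat{\mathbf s}_i(b)-\mathbf s(b)\|\le512\sigma+512\sum_{k\ge1}3\cdot2^{-k}\sigma=2048\sigma.\qquad∎$$
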